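# Two Parallel Shrinking Projection Methods Have Independent Convergence Curves in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we compare the two parallel shrinking projection methods of Tuyen and Trang. One keeps the cut of the most violated operator, and the other keeps the cuts of all operators. Take any uniformly convex and smooth Banach space of dimension at least four, and any two sequences in $(0,1)$ that decrease strictly to zero. We construct a feasibility problem, with one half-space and one closed convex set, on which the errors of the two exact methods equal these sequences from the sixth iterate on. This holds for an open set of starting points. The result fails in the Euclidean plane.

**Keywords** Shrinking projection method · Common null point problem · Convex feasibility problem · Prescribed convergence

**Mathematics Subject Classification (2020)** 47H05 · 47J25 · 90C25

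## 1 Introduction

Let $A$ be a maximal monotone operator on a real Hilbert space. The proximal point algorithm for the inclusion $0\in Ax$ need not converge in norm [7]. Solodov and Svaiter [11] obtained strong convergence by projecting a fixed anchor onto two half-spaces that contain the solutions. In the shrinking projection method of Takahashi et al. [12], all earlier half-spaces are kept.

In 2019, Tuyen and Trang [13] gave two versions of the latter method for finitely many operators in a uniformly convex and smooth Banach space $E$. We recall them for the normal cones of closed convex sets $Q_1,\dots,Q_N$ with $S=\bigcap_iQ_i\ne\emptyset$. Let $J$ be the normalized duality mapping and $P_C$ the metric projection onto $C$. The *cut* of $Q_i$ at $x$ is
$$H_i(x)=\{z\in E:\langle z-P_{Q_i}x,\,J(x-P_{Q_i}x)\rangle\le0\}\supset Q_i .$$
Given an anchor $u$, a starting point $x_1$ and $C_1=E$, put $x_{n+1}=P_{C_{n+1}}u$, where

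**Method A:** $C_{n+1}=C_n\cap H_{i_n}(x_n)$, with $Q_{i_n}$ a set farthest from $x_n$;

**Method B:** $C_{n+1}=C_n\cap\bigcap_iH_i(x_n)$.

We denote the iterates by $x_n^A$ and $x_n^B$. Both sequences converge strongly to $P_Su$ [13, Theorems 3.2 and 3.3]. Method A has the cheaper subproblems. In the experiment of [13, Section 5], where $x_1=u$, it stops first for one tolerance and Method B stops first for the other three. It is natural to ask whether the two theorems can be supplemented by a comparison. For instance, does fast convergence of Method A force some rate on Method B, which keeps more cuts?

Slow convergence of a single projection method has been studied often. Bauschke et al. [1] characterized arbitrarily slow convergence of alternating projections onto two subspaces, and Borodin and Kopecká [2] studied it for remotest projections. Pang [10] gave lower bounds for methods that collect half-spaces generated by projections. The model for our statement is the theorem of Greenbaum et al. [6] that every nonincreasing convergence curve occurs for GMRES. Embree [5] showed that restarted GMRES can become slower when it keeps more information.

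In this paper, we show that if $\dim E\ge4$, then the errors of Methods A and B can be prescribed exactly and simultaneously. From the sixth iterate on, they can be any two sequences in $(0,1)$ that decrease strictly to zero, with $d(u,S)=1$. We know of no earlier result of this kind for projection methods. Section 3 contains the construction. In Section 4, we deduce that neither iteration count is bounded by any function of the other. In Section 5, we show that the theorem extends neither to the Euclidean plane nor to sequences that reach zero. Dimension three remains open.

## 2 Preliminaries

Let $E$ be uniformly convex and smooth, with $\dim E\ge4$. Then $J:E\to E^*$ is a strictly monotone bijection. We refer to [3, 8] for the standard facts used in this section.

Take an Auerbach basis $u,e$ of a two-dimensional subspace and extend its coordinate functionals. This gives unit vectors $u,e\in E$ and unit functionals $s,h\in E^*$ with
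$$s(u)=h(e)=1,\qquad s(e)=h(u)=0 .$$
In particular, $h=Je$. Fix a two-dimensional subspace $W\subset E^*$ that annihilates $u$ and $e$. Let $\mathcal A$ be the set of affine functions $\ell$ on $E$ whose linear part $\ell'$ belongs to $\mathbb Rs+W$. Put
$$D=\{x:h(x)\le0\},\qquad H_\ell=\{x:\ell(x)\le h(x)\}\quad(\ell\in\mathcal A).$$

Given a basis $w_0,w_1$ of $W$, we regard the members of $\mathcal A$ also as functions of the coordinates $(s,w_0,w_1)\in\mathbb R^3$. For $v\in\mathbb R^3$, let $\Lambda(v)$ be the point nearest to $u$ among the points of $\ker h$ with coordinates $v$, and put
$$\varphi(v)=\|\Lambda(v)-u\|.$$
The map $\Lambda$ is continuous, by reflexivity and the Kadec–Klee property. The function $\varphi$ is the distance to $(1,0,0)$ in a quotient norm of $\ker h$, and this norm is strictly convex and smooth. Hence $\varphi$ is continuously differentiable away from $(1,0,0)$, and it has a unique minimizer on each nonempty closed convex set.

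We call the line $w_0=w_1=0$ the *axis*. Since $\|s\|=1$,
$$\|\Lambda(v)\|\ge s(v),\quad \varphi\ge1-s,\quad \Lambda(t,0,0)=tu,\quad d\varphi(t,0,0)=-s\ \ (t<1).\tag{2.1}$$

**Lemma 2.1** *Let $\mathcal L\subset\mathcal A$ satisfy $\|\ell'\|\le1/4$ for all $\ell\in\mathcal L$, and let $Q=\bigcap_{\ell\in\mathcal L}H_\ell$. Let $\ell\in\mathcal L$, $x\notin H_\ell$ and $y=P_{H_\ell}x$.*

i) *If $k\in\mathcal L$ and $(k-h)(x)\le\frac12(\ell-h)(x)$, then $y\in H_k$.*

ii) *If $y\in Q$, then the cut of $Q$ at $x$ is $H_\ell$, and $d(x,Q)\le(\ell-h)(x)$.*

*Proof* Put $f=\ell'-h$, so that $\|f\|\ge|f(e)|=1$. The vector $x-y$ is a positive multiple of $J^{-1}f$, and its norm is $(\ell-h)(x)/\|f\|$. If $y\in Q$, then $y=P_Qx$, and ii) follows. Under the assumption of i),
$$(k-h)(y)=(k-\ell)(y)\le(k-\ell)(x)+\tfrac12\|x-y\|\le0 .\qquad\square$$

**Lemma 2.2** *Let $\mathcal K\subset\mathcal A$ be finite, and let $q$ minimize $\varphi$ on $\{v:\ell(v)\le0\ \forall\ell\in\mathcal K\}$. Suppose that $d=\varphi(q)>0$ and $\ell(u)\le d$ for all $\ell\in\mathcal K$. Then $\Lambda(q)=P_Cu$, where $C=D\cap\bigcap_{\ell\in\mathcal K}H_\ell$.*

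*Proof* Clearly $\Lambda(q)\in C$. For $x\in C$, put $t=-h(x)\ge0$ and
$$x'=u+\frac d{d+t}(x+te-u).$$
Then $h(x')=0$, and $\ell(x')=(t\,\ell(u)+d\,\ell(x))/(d+t)\le0$ for $\ell\in\mathcal K$. Hence
$$d\le\|x'-u\|\le\frac d{d+t}(\|x-u\|+t),$$
that is, $\|x-u\|\ge d$. □

## 3 Main Results

**Theorem 3.1** *Let $E$ be a uniformly convex and smooth Banach space with $\dim E\ge4$. Let $\{\alpha_n\}_{n\ge6}$ and $\{\beta_n\}_{n\ge6}$ be sequences in $(0,1)$ that decrease strictly to $0$. Then there exist a closed half-space $D$, a closed convex set $Q$, an anchor $u$ and a nonempty open set $U$ with the following properties. The set $S=D\cap Q$ is nonempty, $d(u,S)=1$, and for every $x_1\in U$, Methods A and B for the sets $D,Q$ satisfy*
$$\|x_n^A-P_Su\|=\alpha_n,\qquad\|x_n^B-P_Su\|=\beta_n,\qquad\forall n\ge6 .$$
*If $E$ is a Hilbert space, then these equalities also hold for every $x_1\in U$ when the anchor $u$ is replaced by $x_1$.*

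The set $Q$ will be the epigraph of a supremum of affine functions, a classical way of prescribing the answers of an oracle [9]. The difficulty is that each method must fail to see the cuts of the other. Method A will move along the axis. Method B will move just off the axis, using the directions $w_0$ and $w_1$ in turn, so that its cuts are violated much more at its own iterates than on the axis.

*Proof* Fix numbers with
$$\max\{\alpha_6,\beta_6\}<\alpha_5<\sigma<\theta_0<1 .$$
We first construct points $p_n,q_n\in\mathbb R^3$, $n\ge2$. They will be the coordinates of $x_n^A$ and $x_n^B$.

**Step 1. The first iterates.** We use the following observation.

$(*)$ Let $\gamma\in W$, let $\theta<1$, and let $L$ be a closed convex cone in the $(w_0,w_1)$-plane on which $\gamma$ takes a negative value. Then the minimizer $v$ of $\varphi$ on $\{s+\gamma\le\theta,\ (w_0,w_1)\in L\}$ has $s(v)>\theta$ and $\gamma(v)<0$.

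Indeed, $d\varphi(\theta,0,0)=-s$ shows that the minimum is less than $1-\theta$. Since $\varphi\ge1-s$, we get $s(v)>\theta$, and hence $\gamma(v)<0$.

Fix $\gamma\in W\setminus\{0\}$. By $(*)$, $\gamma$ is negative at the minimizers of $\varphi$ on $\{s+2\gamma\le\alpha_5\}$ and on $\{s+2\gamma\le\theta_0\}$. The minimizer on a half-space depends continuously on its defining functional. So we can choose a basis $w_0,w_1$ of $W$, both close to $\gamma$, such that $w_0$ and $w_1$ are negative at the minimizers on each of the half-spaces
$$s+w_0+w_1\le\alpha_5,\qquad s-w_0+3w_1\le\theta_0,\qquad s+3w_0-w_1\le\theta_0 .$$
This property is symmetric in $w_0,w_1$. Their labelling will be fixed in Step 3. Put
$$g=s+w_0+w_1,\qquad F_0=s-w_0+3w_1-\theta_0 .$$

Let $p_2=(1,0,0)$. Let $p_3$ and $p_4$ minimize $\varphi$ on $\{g\le\alpha_5\}$ and on $\{g\le\alpha_5,\ w_0\ge0\}$. Let $q_2,q_3,q_4$ minimize it on
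$$\{F_0\le0\},\qquad\{F_0\le0,\ w_0\ge0\},\qquad\{F_0\le0,\ w_1\ge0\}.$$
In each case the added sign constraint is active, because the minimizer without it violates it. By $(*)$,
$$\begin{aligned}&w_0,w_1<0&&\text{at }p_3,q_2,\\ &w_0=0,\ w_1<0&&\text{at }p_4,q_3,\\ &w_0>0,\ w_1=0,\ s>\theta_0&&\text{at }q_4.\end{aligned}\tag{3.1}$$

Choose $r>0$ with $\sigma+3r<\theta_0$ and $\sigma-r>\alpha_5$, and put $T=[0,\sigma]\times[0,r]^2$. Then $F_0<0$ on $T$. By (2.1), we may take $r$ so small that at every $v\in T$,
$$-d\varphi(v)=a\,(s+b_0w_0+b_1w_1)\quad\text{for some }a>0,\ |b_0|,|b_1|<1.\tag{3.2}$$

Let $q_5=(\sigma,0,r)$. With the coefficients of (3.2) at $q_5$, put $\kappa_1=-b_1$ and $\theta_1=\sigma-\kappa_1r$. The convex function $\varphi(\sigma,0,\cdot)$ is least at $0$. Thus $0\le\kappa_1<1$ and $\alpha_5<\theta_1\le\sigma$. For a parameter $\tau_1\in(0,r]$, put
$$F_1=w_0+\tau_1(s-\theta_1-\kappa_1w_1).$$
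Both $F_1$ and $w_0$ vanish at $q_5$, and
$$-d\varphi(q_5)/a=F_1'/\tau_1-(1/\tau_1-b_0)w_0 .$$
Hence $q_5$ minimizes $\varphi$ on $\{F_1\le0,\ w_0\ge0\}$.

**Step 2. The later iterates.** Call $q$ a *tip* of a polyhedron $P\ni q$ if
$$s(v-q)+|w_0(v-q)|+|w_1(v-q)|\le0,\qquad\forall v\in P .$$
By (3.2) and convexity, a tip that lies in $T$ minimizes $\varphi$ on $P$. For $n\ge5$, put $p_n=(\alpha_n,0,0)\in T$. This is a tip of $\{g\le\alpha_n,\ w_0,w_1\ge0\}$.

Merge $\{\alpha_n\}_{n\ge5}$ and $\{\beta_m\}_{m\ge6}$ into one nonincreasing list, placing $\alpha_n$ first in a tie. The list splits into alternating maximal runs of $\alpha$'s and $\beta$'s. Denote their index sets by $G_2,I_2,G_3,I_3,\dots$. They are finite, since both sequences are positive and tend to zero. Choose $\theta_2,\theta_3,\dots$ so that
$$\theta_{j-1}>\alpha_n\ge\beta_m>\theta_j\qquad(j\ge2,\ n\in G_j,\ m\in I_j).\tag{3.3}$$
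Put also $I_0=\{4\}$, $I_1=\{5\}$ and $G_1=\{2\}$. From now on, the index of $w_j$ is read modulo $2$.

We construct the points $q_m$, $m\in I_j$, together with functions
$$F_j=w_{j-1}+\tau_j(s-\theta_j-\kappa_jw_j).$$
The parameters $\tau_j>0$ will be fixed in Step 3. In the present step, each is subject only to positive upper bounds that depend on the earlier ones.

Let $j\ge2$ and let $\tau_{j-1}$ be small. In the plane $w_{j-1}=0$, the equation $F_{j-1}=0$ defines the line $w_j=\tau_{j-1}(\theta_{j-1}-s)$. On this line, $\|\Lambda(\cdot)\|$ equals $\theta_{j-1}$ at $s=\theta_{j-1}$ and is close to $\theta_j$ at $s=\theta_j$. For the first $m\in I_j$, choose $q_m$ between these two points with
$$\|\Lambda(q_m)\|=\beta_m.\tag{3.4}$$
Now move along the segment from this point to $(\theta_j,0,0)$. By the intermediate value theorem, we can choose on it, in order, the remaining points $q_m$, $m\in I_j$, so that (3.4) holds. Define $\kappa_j>0$ by requiring that $s=\theta_j+\kappa_jw_j$ on the segment. Then, at each $q_m$ with $m\in I_j$,
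$$w_{j-1}=F_j=0,\qquad0<w_j\le\tau_{j-1}(\theta_{j-1}-s),\qquad\theta_j<s\le\beta_m.\tag{3.5}$$

Put $\eta_4=\eta_5=1$ and $\eta_m=(\beta_m-\beta_{m+1})/2$ for $m\ge6$. As $\tau_{j-1}\to0$, we have $s(q_m)\to\beta_m$ for $m\in I_j$, because $\Lambda$ is uniformly continuous on compact sets. We require $\tau_{j-1}$ to be so small that
$$\kappa_j\ge1,\qquad s(q_m)-s(q_{m+1})\ge\eta_m\quad(m,m+1\in I_j).\tag{3.6}$$
We also require, for $j\ge2$,
$$\tau_j\le\tau_{j-1},\qquad\tau_j\le\min_{m\in I_j}w_j(q_m),\qquad1/\tau_j\ge3(1+\kappa_j)(1+\kappa_{j-1}).\tag{3.7}$$
In particular, $\tau_j\le r<1/2$, and $q_m\in T$ for $m\ge5$.

Define $f_1=F_0$, $f_2=-w_0$, $f_3=-w_1$ and, for $m\in I_j$ with $j\ge0$,
$$f_m=\begin{cases}w_j-w_j(q_{m+1})&\text{if }m+1\in I_j,\\ F_{j+1}&\text{otherwise.}\end{cases}$$
Let $\bar f_m$ be $f_m$ with its $\tau$-term, if any, deleted. For $m\in I_j$,
$$f_m(q_m)\ge\bar f_m(q_m)\ge\eta_mw_j(q_m).\tag{3.8}$$
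In the first case of the definition, this follows from (3.6) and
$$\frac{\bar f_m(q_m)}{w_j(q_m)}=\frac{s(q_m)-s(q_{m+1})}{s(q_m)-\theta_j}.$$
In the second case, $\bar f_m=w_j$, and the deleted term equals $\tau_{j+1}(s(q_m)-\theta_{j+1})>0$ at $q_m$.

**Claim.** *For $m\ge2$, the point $q_m$ minimizes $\varphi$ on $\Pi_m=\{f_1\le0,\dots,f_{m-1}\le0\}$. For $m\ge6$, it is a tip of $\Pi_m$.*

For $m\le5$, this follows from Step 1. Let $m\in I_j$ with $j\ge2$. We first check that $q_m\in\Pi_m$.

- The inequalities $f_1,f_2,f_3\le0$ hold on $T$.
- Let $1\le i<j$. If $j-i$ is even, then at $q_m$ we have $w_{i-1}=0$ and $s<\theta_i$. If $j-i$ is odd, then $w_i=0$ and $w_{i-1}\le\tau_{j-1}(\theta_{j-1}-s)\le\tau_i(\theta_i-s)$. In both cases $F_i(q_m)\le0$. Also $F_j(q_m)=0$.
- Consider a constraint $w_i\le w_i(q_{l+1})$ with $l,l+1\in I_i$ and $l<m$. If $i=j$, it holds by the order of the points on the segment. If $i<j$, it holds because $w_i(q_m)\le\tau_{j-1}\le\tau_i\le w_i(q_{l+1})$.

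Next, take $v\in\Pi_m$, and let $Z,X,Y$ be the values of $s,w_j,w_{j-1}$ at $v-q_m$. The active constraints $w_{j-1}\ge0$ and $F_j\le0$ give
$$Y\ge0,\qquad Z\le\kappa_jX-Y/\tau_j .$$
If $X\le0$, then $Z\le-|X|-Y$, as required. If $X>0$, then $m$ is the first index of $I_j$, since otherwise $f_{m-1}(v)=X$. So $F_{j-1}$ is active at $q_m$, and $X\le\kappa_{j-1}Y-\tau_{j-1}Z$. Therefore
$$(1+\kappa_j\tau_{j-1})Z\le(\kappa_j\kappa_{j-1}-1/\tau_j)Y .$$
By (3.7), $Z\le-2(1+\kappa_{j-1})Y\le0$. Hence
$$X+Y\le(1+\kappa_{j-1})Y+\tfrac12|Z|\le|Z| .$$
This proves the claim.

**Step 3. The set $Q$.** Let $\mathcal L$ consist of the functions
$$\ell_m^B=\lambda_mf_m\quad(m\ge1),$$
$$\ell_2^A=c_2(g-\alpha_5),\quad\ell_3^A=\ell_2^B,\quad\ell_4^A=\ell_3^B,\quad\ell_n^A=c_n(g-\alpha_{n+1})\quad(n\ge5),$$
with positive coefficients to be chosen. Put $Q=\bigcap_{\ell\in\mathcal L}H_\ell$. For $n,m\ge2$, we *assign* $\ell_n^A$ to $p_n$ and $\ell_m^B$ to $q_m$. The *levels* of these points are the positive numbers
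$$\rho(p_n)=\ell_n^A(p_n),\qquad\rho(q_m)=\lambda_m\bar f_m(q_m).$$

Choose $\lambda_2$ with $\lambda_2\max_i\|w_i\|\le1/8$. Choose $\lambda_3\le\lambda_2$ so that $\ell_3^B(v)\le\rho(v)/6$ for $v=p_3,q_2$. Put $\lambda_4=\lambda_3$ and $\lambda_{m+1}=\lambda_m\eta_m/6$ for $m\ge4$. These numbers do not depend on the $\tau_j$. By (3.8),
$$\lambda_{m+1}w_j(q_m)\le\rho(q_m)/6\qquad(m\in I_j).\tag{3.9}$$

Each remaining parameter multiplies one term. The parameter $c_n$ multiplies $\ell_n^A$, and $\lambda_1$ multiplies $\ell_1^B$. The parameter $\tau_j$ multiplies the *$j$-th tail*
$$\lambda_m\tau_j(s-\theta_j-\kappa_jw_j),\qquad m=\max I_{j-1}.$$
We choose first $c_2,\lambda_1,\tau_1$. Then, for $j=2,3,\dots$, we choose the $c_n$ with $n\in G_j$ in increasing order of $n$, followed by $\tau_j$. The levels of $p_3,p_4,q_2,\dots,q_5$ are known at the outset. The level of any other $p_n$ is known once $c_n$ is chosen. The points with indices in $I_{j+1}$, and their levels, are fixed once $\tau_j$ is chosen.

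Besides the bounds of Step 2, we impose two rules.

**(R1)** The term multiplied by a parameter has linear part of norm at most $1/8$. Its value is at most $\rho(v)/6$ at every point $v$ whose level was known before that parameter was chosen. The only exception is the value of $\ell_1^B$ at $p_2$.

**(R2)** $c_n\le\lambda_{m+1}$ for $n\in G_j$ and $m\in I_{j+1}$.

Each parameter is thus subject to finitely many positive upper bounds. Only $c_2$ and $\lambda_1$ need further care. Write
$$c=\ell_2^A(u)=c_2(1-\alpha_5),\qquad c'=\ell_1^B(u)=\lambda_1(1-\theta_0).$$
Take $c$ so small that, for both labellings of $w_0,w_1$, the rules hold for $c_2$ and for every $c'<2c$, and
$$2c\le\min\{\varphi(p_3),\varphi(q_2)\}.\tag{3.10}$$

Let $y$ be the projection of $u$ onto $H_{\ell_2^A}$. It does not depend on the labelling. The vector $u-y$ is a positive multiple of $J^{-1}(c_2g-h)$. Since $J^{-1}$ is strictly monotone, $J^{-1}(-h)=-e$ and $g(e)=0$, we obtain $g(u-y)>0$.

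Now $g$ is the mean of $s-w_0+3w_1$ and $s+3w_0-w_1$. So we can fix the labelling such that $F_0'(u-y)\ge g(u-y)$. Then
$$\frac{cF_0(y)}{1-\theta_0}\le c-\frac{c\,g(u-y)}{1-\theta_0}<c-\frac{c\,g(u-y)}{1-\alpha_5}=\ell_2^A(y)=h(y).$$
Hence we can choose $c'\in(c,2c)$ such that
$$\ell_1^B(y)<h(y).\tag{3.11}$$
The other parameters are now chosen in the stated order. All members of $\mathcal L$ have linear part of norm at most $1/4$.

**Step 4. Each point generates its assigned cut.** Let $v$ be one of the points $p_n,q_m$. Its assigned function is at least $\rho(v)$ at $v$. We show that every other $k\in\mathcal L$ satisfies
$$k(v)\le\rho(v)/3,\tag{3.12}$$
except when $v=p_2$ and $k=\ell_1^B$.

*Case 1: $v\in\{p_3,p_4,q_2,q_3\}$.* By (3.1) and the choice of $\lambda_3$, each unassigned $\lambda_l\bar f_l$ with $l\ge2$ is at most $\rho(v)/6$ at $v$. All other terms are covered by (R1).

*Case 2: $v=q_m$ with $m\in I_j$, $j\ge0$.* For $l<m$, the claim gives $\ell_l^B(v)\le0$. For $l>m$, (3.9) gives
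$$\lambda_l\bar f_l(v)\le\lambda_{m+1}w_j(v)\le\rho(v)/6,$$
and (R1) covers the tail. It remains to consider $\ell_n^A$ with $n\in G_i$. This function has the form $c_n(g-\alpha)$, where $\alpha$ is at least the first term of the run $G_{i+1}$.

- If $i\ge j$, then (R1) applies.
- If $i=j-1$, then $s(v)\le\beta_m\le\alpha$. So $\ell_n^A(v)\le c_nw_j(v)\le\rho(v)/6$ by (R2) and (3.9).
- If $i\le j-2$, then $g(v)\le\theta_{j-1}<\alpha$ by (3.5) and (3.3). So $\ell_n^A(v)<0$.

*Case 3: $v=p_n$ with $n\in G_j$, $j\ge1$.* The earlier functions $\ell_l^A$ are nonpositive at $v$. The later ones with coefficients $c_l$ are covered by (R1). All $\bar f_l$ with $l\ge2$ are nonpositive on the axis. The $i$-th tail is negative at $v$ if $i<j$, by (3.3), and is covered by (R1) if $i\ge j$. Finally, $\ell_1^B(v)<0$ if $n\ge5$.

This proves (3.12). We have $h(\Lambda(v))=0$, and the functions $k-h$ have a common Lipschitz constant. So the assumption of Lemma 2.1 i) holds on one neighbourhood of $\Lambda(v)$ for all $k$ covered by (3.12). For the exceptional pair, we use instead (3.11), which persists near $u=\Lambda(p_2)$. By Lemma 2.1 ii), we conclude:

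$(**)$ On a neighbourhood of $\Lambda(v)$, the cut of $Q$ is $H_\ell$, where $\ell$ is the function assigned to $v$.

**Step 5. Running the methods.** Fix $t\in(c,c')$. At $u+te$ we have
$$0<\ell_1^B-h<h,\qquad k-h\le c-t<0\quad(k\in\mathcal L\setminus\{\ell_1^B\}).$$
Let $U$ be a small open ball around this point, and let $x_1\in U$. By Lemma 2.1, the cut of $Q$ at $x_1$ is $H_{\ell_1^B}$, and $d(x_1,Q)<h(x_1)=d(x_1,D)$. The cut of $D$ at $x_1$ is $D$. Therefore
$$C_2=D\ \text{ in Method A},\qquad C_2=D\cap H_{\ell_1^B}\ \text{ in Method B}.$$
In particular, $x_2^A=u=\Lambda(p_2)$. All later iterates lie in $D$, so from now on both methods add only the cut of $Q$.

We have $\ell(u)\le c'<2c$ for every $\ell\in\mathcal L$. By (3.10), Lemma 2.2 applies to all the remaining projections. Using $(**)$ and Steps 1 and 2, we obtain by induction
$$x_n^A=\Lambda(p_n),\qquad x_n^B=\Lambda(q_n),\qquad\forall n\ge2 .$$

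Every member of $\mathcal L$ is nonpositive at $0$, so $0\in S$. Since $S\subset C_n$ and $x_n^A=\alpha_nu\to0$, we have $d(u,S)\ge1$. Thus $P_Su=0$. The required equalities follow from (2.1) and (3.4).

**Step 6. Hilbert spaces.** In this case, $V=\Lambda(\mathbb R^3)$ is a linear subspace orthogonal to $e$. A component of $x_1$ orthogonal to $V+\mathbb Re$ only translates the iterates and their limit. So we may write $x_1=u'+t'e$, with $u'\in V$ near $u$ and $t'>0$.

Let $C$ be as in Lemma 2.2. If $v+ae\in C$ with $v\in V$, then $a\le0$ and $v\in C$, and $v$ is at least as near to $x_1$. Thus $P_Cx_1$ is the projection of $u'$ onto $C\cap V$.

When $u$ is replaced by $u'$, the minimizers $p_2,p_3,p_4,q_2,\dots,q_5$ move by at most $\|u'-u\|$. If $U$ is small enough, they generate the same cuts, by $(**)$. All other points $p_n,q_m$ are tips lying in $T$. They remain the minimizers, because the strict inequalities (3.2) persist on the compact set $T$. So the iterates with $n\ge6$ are unchanged, and $P_Sx_1=0$ as in Step 5. This completes the proof. □

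*Remark 3.2* The metric resolvent of the normal cone of a set is the metric projection onto it, for every resolvent parameter. So Theorem 3.1 applies to the null point algorithms of [13, Theorems 3.2 and 3.3] with $N=2$, zero errors and arbitrary parameters $r_{i,n}$. In the example, the two rules differ only at the first step, where Method B keeps one extra cut.

## 4 Applications

In this section, $E$ is as in Theorem 3.1.

### 4.1 Iteration Counts

Let $n_A(\varepsilon)$ be the least $n\ge6$ with $\|x_n^A-P_Su\|\le\varepsilon$. Define $n_B(\varepsilon)$ in the same way.

**Corollary 4.1** *For every function $\Phi:\mathbb N\to\mathbb N$, there is a single problem as in Theorem 3.1 such that*
$$n_B(2^{-j})>\Phi(n_A(2^{-j}))\ \text{ for odd }j\ge1,\qquad n_A(2^{-j})>\Phi(n_B(2^{-j}))\ \text{ for even }j\ge2 .$$

*Proof* Choose integers $7\le k_1<k_2<\cdots$ with $k_{j+1}>\Phi(k_j)$. Every nondecreasing unbounded sequence of integers at least $7$ is the sequence of first passage times to $(0,2^{-j}]$ of some sequence in $(0,1)$ that decreases strictly to zero. Take $\{\alpha_n\}$ with passage times $k_1,k_3,k_3,k_5,k_5,\dots$ and $\{\beta_n\}$ with passage times $k_2,k_2,k_4,k_4,\dots$. Now apply Theorem 3.1. □

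### 4.2 Inexact Projections

In [13], the iterate $x_n$ may be any point of $C_n$ with $\|u-x_n\|^2\le d^2(u,C_n)+\delta_n$.

**Corollary 4.2** *Consider the problem constructed in Theorem 3.1, with anchor $u$, and let $\omega_n>0$. There are tolerances $\delta_n>0$ such that all admissible runs from $x_1\in U$ satisfy*
$$\big|\,\|x_n^A-P_Su\|-\alpha_n\big|\le\omega_n,\qquad\big|\,\|x_n^B-P_Su\|-\beta_n\big|\le\omega_n,\qquad\forall n\ge6 .$$

*Proof* Let $C_n$ be a set produced by one of the exact methods. By uniform convexity, its admissible points converge uniformly to $P_{C_n}u$ as $\delta_n\to0$. Choose $\delta_n$ so that, for both methods, they lie in the neighbourhood given by $(**)$, and within $\omega_n$ of the exact iterate when $n\ge6$. By induction, every admissible run produces the same sets $C_n$ as the exact one. □

## 5 Two Limitations

We first show that Theorem 3.1 does not extend to sequences that reach zero. The recurrence in the proof is familiar from the theory of greedy algorithms [4].

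**Proposition 5.1** *Let $E$ be a Hilbert space and $z=P_Su$. Suppose that*
$$u-z=\nu_1+\dots+\nu_N,\quad\text{with $\nu_i$ in the normal cone of $Q_i$ at $z$}.\tag{5.1}$$
*Then both methods satisfy $\|x_n-z\|=O(n^{-1/4})$. Condition (5.1) holds whenever one of the methods has $x_n=z$ for some $n\ge2$.*

*Proof* Take $M>\sum_i\|\nu_i\|$. For $n\ge2$, put $d_n=\max_id(x_n,Q_i)$ and $\Gamma_n=\|z-u\|^2-\|x_n-u\|^2$. The projection inequality and (5.1) give
$$\|x_n-z\|^2\le\Gamma_n\le2\langle u-z,x_n-z\rangle\le2Md_n .$$
In both methods, $x_{n+1}$ belongs to $C_n$ and to the cut of a farthest set. Hence
$$\Gamma_n-\Gamma_{n+1}\ge\|x_{n+1}-x_n\|^2\ge d_n^2\ge\Gamma_n^2/(4M^2).$$
It follows that $\Gamma_n\le4M^2/(n-2)$ for $n\ge3$.

If $z=P_{C_n}u$, then $u-z$ is a nonnegative combination of the outer normals of the finitely many cuts active at $z$. Each such cut contains some $Q_i$, so its normal is normal to $Q_i$ at $z$. This gives (5.1). □

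Next, we show that some restriction on the dimension is needed.

**Proposition 5.2** *Let $D$ be a closed half-plane and $Q$ a closed convex set in the Euclidean plane, with $S=D\cap Q\ne\emptyset$ and $z=P_Su$. Then either both methods have error $O(n^{-1/4})$, or there is $k$ such that, for all large $n$,*
$$\|x_{n+k}^A-z\|\le\|x_n^B-z\|,\qquad\|x_{n+k}^B-z\|\le\|x_n^A-z\| .$$

*Proof* By Proposition 5.1, we may assume that (5.1) fails. Then $x_n\ne z$ for $n\ge2$ in both methods, and $z\ne P_Qu$. Since $x_n\to z$ by [13], we have $\|x_n-u\|>d(u,Q)$ for large $n$. So $x_n$ is not the point nearest to $u$ in the intersection of the cuts of $Q$ alone. Hence $D$ is one of the cuts, and $x_n$ lies on its boundary line $L$.

It follows that $z\in L$, and that $x_n$ is the point of the interval $C_n\cap L\ni z$ nearest to $P_Lu$. Thus the late iterates of both methods lie on the segment from $z$ to $P_Lu$. Parametrize this segment by the distance $t$ from $z$, and let $\psi(t)$ be the distance to $Q$. The function $\psi$ is convex and $\psi(0)=0$. For $t>0$, it is positive, because $z=P_Su$, and hence differentiable.

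On $L$, the cut of $Q$ at $t$ reads $\psi(t)+\psi'(t)(t'-t)\le0$. So both methods eventually iterate the Newton map
$$\mathcal N(t)=t-\psi(t)/\psi'(t).$$
This map is nondecreasing. Indeed, for $t<t'$, the tangent to $\psi$ at $t'$ lies below the tangent at $t$ on $(-\infty,t]$, so it is nonpositive at $\mathcal N(t)$.

Fix a large $n_0$. Since both errors are positive and tend to zero, there is $k$ such that the two inequalities hold at $n=n_0$. They persist by the monotonicity of $\mathcal N$. □

For example, the pair $\alpha_n=2^{-n}$, $\beta_n=1/\log n$ occurs for a half-space and a closed convex set in Euclidean $\mathbb R^4$, but not in Euclidean $\mathbb R^2$. We do not know whether Theorem 3.1 holds in dimension three.
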